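# ON THE AMOUNT OF UNIMODALITY NEEDED TO CENTER THE MINIMUM VOLUME ELLIPSOID AND OTHER S-FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Tatsuoka and Tyler (2000) proved that S-functionals recover the center of a symmetric, strictly unimodal density with convex contours, and observed that radial decrease alone is not enough. We ask how much radial decrease is enough, as measured by the index $\alpha$ of Olshen and Savage. Consider absolutely continuous symmetric distributions in $\mathbb R^p$, $p\ge2$, and fix a breakdown parameter $0<\varepsilon\le1/2$. The minimum volume ellipsoid is correctly centered at every such $\alpha$-unimodal distribution if
$$\alpha\le\frac{2p\log 2}{(p+1)\log(p+1)-p\log p},$$
and for $p\ge5$ an example shows that this constant cannot be increased.

If the conclusion is required for every loss function, the sharp bound is $\alpha\le1$. For the biweight loss, no unimodality is needed. For scatter, no value of $\alpha$ ensures uniqueness for any loss. The last example also shows that the joint uniqueness theorem of Tatsuoka and Tyler needs an additional hypothesis.

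*AMS subject classifications.* 62G35, 62H05, 60E15.

*Key words and phrases.* Anderson's inequality, biweight, M-concavity, minimum volume ellipsoid, S-estimates, star unimodality.

## 1. Introduction and summary.

An S-functional of multivariate location and scatter solves a nonconvex minimization problem. At a symmetric distribution its set of solutions is symmetric, but no individual solution need be located at the center of symmetry. Davies (1987) excluded this behavior at unimodal elliptical distributions. Tatsuoka and Tyler (2000), hereafter TT, excluded it for strictly unimodal densities with convex contours, and for densities with symmetric, strictly unimodal coordinate slices. In the other direction, they noted that the minimum volume ellipsoid (MVE) covering half of the uniform distribution on two tangent balls is off center, although this density is radially decreasing. They expressed the belief that their conditions were close to the best possible.

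Later inequalities in convex geometry apply to these minimization problems. Cordero-Erausquin and Rotem (2023) cover even log-concave densities and a large class of losses, and Paouris and Pathak (2026) treat Gaussian weights on nonsymmetric convex bodies. These results again require convex contours. Without unimodality, the closest work known to us is univariate. Freedman and Diaconis (1982) showed that redescending M-estimates can be inconsistent at symmetric distributions, and they and Mizera (1994) studied the tuning constants which prevent this.

The purpose of this paper is to find how far the location theorem of TT extends when nothing is assumed about the shape of the contours. We use the scale of $\alpha$-unimodal distributions, reviewed in Section 2. On this scale $\alpha=p$ means radially decreasing, and smaller values of $\alpha$ are more restrictive.

The main result, in Section 3.1, is the exact threshold $\alpha_p$ for the MVE in dimensions $p\ge5$. It is the same for all coverage probabilities in $[1/2,1)$, and $\alpha_p\sim 2p\log2/\log p$. Thus the MVE can be off center at distributions far more peaked than the one in TT's example. The positive half of the result is an inequality of Anderson's type in which the ellipsoid changes shape as it is centered. The matching example is concentrated near a double cone.

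Sections 3.2 and 3.3 show that the answer depends strongly on the loss. For $p\ge2$ and $\varepsilon\le1/2$, a theorem valid for all losses requires $\alpha\le1$, whereas the biweight S-functional is centered at every symmetric distribution with a density. Section 4 treats scatter and gives a counterexample to Theorem 4.2 of TT as it is stated. Section 5 contains comments, and the technical proofs are in the Appendix.

## 2. Classes of functionals and distributions.

### 2.1. *S-functionals.*

A *loss* is a nondecreasing function $\rho$ on $[0,\infty)$ which is continuous at zero, with $\rho(0)=0$ and $\rho(\infty)=1$. This is Condition 2.1 of TT, normalized. For $X$ with distribution $F$, $\mu\in\mathbb R^p$ and positive definite $V$, let
$$L(\mu,V)=E\big[\rho\{(X-\mu)'V^{-1}(X-\mu)\}\big].$$
An *S-functional* at $F$ is any pair $(\mu,V)$ minimizing $\det V$ subject to $L(\mu,V)\le\varepsilon$. It is *centered* if $\mu=0$. Except in Section 5, we assume throughout that
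$$p\ge2\qquad\text{and}\qquad0<\varepsilon\le1/2.$$

S-functionals exist at every absolutely continuous $F$ [Kent and Tyler (1996), Theorem 3.1]. If $F$ is absolutely continuous or $\rho$ is continuous, then $L$ is continuous, and a pair with $L<\varepsilon$ can be shrunk. In these cases every S-functional satisfies
$$\varepsilon=L(\mu,V)\le L(\tilde\mu,\tilde V)\quad\text{whenever }\det\tilde V=\det V.\tag{1}$$
The minimizing property in (1) is Theorem 2.1 of TT.

The MVE corresponds to $\rho(s)=1\{s>1\}$. It is a closed ellipsoid of least volume among those with probability at least $1-\varepsilon$. We write $v(F)$ for this volume, and $v_0(F)$ for the corresponding infimum over ellipsoids centered at $0$. Volume is normalized so that $C_V=\{x:x'V^{-1}x\le1\}$ has volume $(\det V)^{1/2}$.

### 2.2. *Degrees of unimodality.*

The following notion is due to Olshen and Savage (1970).

**DEFINITION 2.1.** For $\alpha>0$, a distribution is *$\alpha$-unimodal* if it is that of $U^{1/\alpha}Z$, where $U$ is uniform on $(0,1)$ and independent of the random vector $Z$. Let $\mathscr U_p(\alpha)$ be the class of absolutely continuous $\alpha$-unimodal distributions on $\mathbb R^p$ which are invariant under $x\mapsto-x$.

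An absolutely continuous distribution is $\alpha$-unimodal if and only if it has a density $f$ for which $t^{p-\alpha}f(tx)$ is nonincreasing in $t>0$ for every $x\neq0$; see Chapter 3 of Dharmadhikari and Joag-Dev (1988). For $\alpha<p$ the density therefore has a pole at the origin. The classes $\mathscr U_p(\alpha)$ increase with $\alpha$, and are closed under mixtures and nonsingular linear maps. Within them we may take $Z$ to be symmetric.

As an example, let $W$ be exponential and independent of a symmetric $Y$ with an arbitrary density. Then the distribution of $\sqrt W\,Y$ is in $\mathscr U_p(2)$.

## 3. Sharp conditions for location.

### 3.1. *The minimum volume ellipsoid.*

Put
$$K_p=\frac{p^p}{(p-1)^{p-1}},\qquad c_p=\sqrt{K_{p+1}},\qquad \alpha_p=\frac{p\log2}{\log c_p}.$$
Thus $c_p2^{-p/\alpha}\le1$ exactly when $\alpha\le\alpha_p$. Some values follow.

| $p$ | 2 | 3 | 4 | 5 | 10 | 100 |
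|---|---|---|---|---|---|---|
| $\alpha_p$ | 1.45 | 1.85 | 2.22 | 2.56 | 4.14 | 24.7 |

**THEOREM 3.1.**

(a) *If $\alpha\le\alpha_p$, then every MVE of every $F\in\mathscr U_p(\alpha)$ is centered.*

(b) *If $p\ge5$ and $\alpha>\alpha_p$, there is an $F\in\mathscr U_p(\alpha)$ at which no MVE is centered, so that the MVE is not unique. Its density can be taken to be positive, strictly radially decreasing and invariant under sign changes of the coordinates.*

We also determine how much volume can be lost by insisting on the correct center.

**THEOREM 3.2.** *For every $\alpha>0$,*
$$\sup_{F\in\mathscr U_p(\alpha)}\frac{v_0(F)}{v(F)}\le\max\{1,\;c_p2^{-p/\alpha}\},\tag{2}$$
*and equality holds when $\alpha\le p-2$.*

For radially decreasing densities and $p\ge3$, the supremum therefore lies between $c_p2^{-p/(p-2)}$ and $c_p/2$. Both bounds are asymptotic to $\sqrt{ep}/2$.

Anderson's (1955) inequality compares an ellipsoid with its centered translate. That comparison fails in $\mathscr U_p(\alpha)$ for $\alpha>1$, and the next lemma replaces it.

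**LEMMA 3.1.** *Let $\alpha>0$, and let $D$ be an ellipsoid which contains $0$ but is not centered there. There is a centered ellipsoid $C$ such that $F(C)\ge F(D)$ for all $F\in\mathscr U_p(\alpha)$ and the following hold.*

(a) *If $0$ is interior to $D$, then $\operatorname{vol}C<\max\{1,c_p2^{-p/\alpha}\}\operatorname{vol}D$.*

(b) *If $0$ is on the boundary of $D$, then $\operatorname{vol}C=c_p2^{-p/\alpha}\operatorname{vol}D$, and $F(C)>F(D)$ for all $F\in\mathscr U_p(\alpha)$.*

For the lower bound, we must control every centered ellipsoid, including those which are tilted relative to the example. The Lorentz invariance of a circular cone makes this possible.

**LEMMA 3.2.** *Let $\Omega$ be uniform on the unit sphere of $\mathbb R^{p-1}$ and let $z=(1,\Omega')'$. If $0<\alpha\le p-2$, then for every positive definite $A$,*
$$E\big[(z'Az)^{-\alpha/2}\big]\le(K_p\det A)^{-\alpha/(2p)}.$$

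**EXAMPLE 3.1.** Let $0<\alpha\le p-2$, $0<\eta<\varepsilon/2$ and $\kappa>0$. With probability $2(\varepsilon-\eta)$, let $Z=\pm(1,W\Omega')'$, where the sign is fair and $W$ is uniform on $[1-\eta,1]$. Otherwise let $Z=\kappa N$, with $N$ standard normal in $\mathbb R^p$. All these variables are independent. The distribution $F$ of $U^{1/\alpha}Z$ is in $\mathscr U_p(\alpha)$, and its density has the properties listed in Theorem 3.1(b).

Let $D$ have center $\frac p{p+1}e_1$, semiaxis $\frac p{p+1}$ along the first coordinate vector $e_1$, and all other semiaxes equal to $p/\sqrt{p^2-1}$. Its boundary passes through $0$ and every point $(1,\Omega')'$, and $\operatorname{vol}D=\sqrt{K_p}/c_p$. By convexity, $D$ contains half of the conical component of $F$.

Dilate $D$ by the factor $1+\eta$ about its center. The result also contains a neighborhood of $0$, so its probability is at least $1-\varepsilon+\eta-o(1)$ as $\kappa\to0$. For small enough $\kappa$, then,
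$$v(F)\le(1+\eta)^p\sqrt{K_p}/c_p.\tag{3}$$

A centered ellipsoid $\{x:x'Ax\le1\}$ with probability at least $1-\varepsilon$ must contain at least the fraction
$$\pi_\eta=\frac{\varepsilon-2\eta}{2(\varepsilon-\eta)}$$
of the conical component. Given $Z$, its probability is $\min\{1,(Z'AZ)^{-\alpha/2}\}$. Condition on $W$ and apply Lemma 3.2 to $TAT$, where $T=\operatorname{diag}(1,W,\dots,W)$. This gives
$$\pi_\eta\le\{K_p(1-\eta)^{2(p-1)}\det A\}^{-\alpha/(2p)},$$
and hence
$$v_0(F)\ge\sqrt{K_p}\,(1-\eta)^{p-1}\pi_\eta^{p/\alpha}.\tag{4}$$
The ratio of the right sides of (4) and (3) tends to $c_p2^{-p/\alpha}$ as $\eta\to0$.

### 3.2. *Arbitrary losses.*

The theorems of TT hold for all losses at once. At that level of generality, the threshold does not grow with the dimension.

**THEOREM 3.3.**

(a) *If $\alpha\le1$, then for every loss, every S-functional at every $F\in\mathscr U_p(\alpha)$ is centered.*

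(b) *If $\alpha>1$, there are a step loss with two jumps and an $F\in\mathscr U_p(\alpha)$ for which no S-functional is centered.*

Part (a) is essentially the classical fact that Anderson's inequality is preserved under mixtures. In part (b), one jump of the loss fixes the shape, so the change of shape in Lemma 3.1 is unavailable at the other.

### 3.3. *The biweight loss.*

At the opposite extreme is the loss in most common use,
$$\rho(s)=1-(1-s)_+^3.\tag{5}$$
A tuning constant can be absorbed into $V$.

**THEOREM 3.4.** *Let $\rho$ be given by* (5), *and let $F$ be any distribution which is symmetric about $0$ and is not concentrated on two points. Suppose that $(\mu,V)$ minimizes $L$ among pairs with the same determinant, and that $L(\mu,V)\le1/2$. Then $\mu=0$.*

By (1), this covers the biweight S-functionals, including the one with breakdown point $1/2$. It also covers the biweight constrained M-functionals, by Theorem 2.1 of TT. It covers their MM-functionals with a biweight second stage, provided the second loss is pointwise no larger than the loss of the preliminary S-functional.

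The proof combines the estimating equations for location and shape with the following inequality.

**LEMMA 3.3.** *Let $\mu=me_1$ with $m>0$, let $\gamma=\max\{0,\frac1{2m}-2m\}$, and put*
$$\psi(y)=(1-\|y\|^2)_+^2\,(1+\gamma y_1-2y_1^2).$$
*Then $\psi(x-\mu)+\psi(-x-\mu)\le1$ for all $x$, and the inequality is strict unless $x=\pm\mu$.*

## 4. Nonuniqueness of scatter.

TT call a density *$W_p$-invariant* if it is invariant under permutations and sign changes of the coordinates. They call it *strictly M-concave* if $f(e^{t_1},\dots,e^{t_p})$ is strictly Schur-concave in $t$. Even together with these properties, no degree of radial unimodality makes the scatter functional unique.

**THEOREM 4.1.** *For every loss and every $0<\alpha\le p$, there is an $F\in\mathscr U_p(\alpha)$ at which no S-functional has a diagonal scatter matrix, and whose density is $W_p$-invariant, strictly M-concave and strictly radially decreasing. For $\alpha=p$ the density can be taken bounded and continuous.*

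Some sign change alters any nondiagonal matrix, so the S-functional at $F$ is not unique.

Theorem 4.2 of TT asserts that the scatter functional is a multiple of the identity at every $W_p$-invariant, strictly M-concave density. Theorem 4.1 shows that this is false as stated. Their argument uses the assertion, made just before their Lemma 4.2, that such densities have unimodal coordinate slices. However, M-concavity only compares points with the same value of $|x_1\cdots x_p|$, so unimodality of the slices has to be assumed separately. Their results in Section 3 are not affected by this.

For the bivariate MVE, the gap can be seen from the normal mixture at the end of their Section 5. They show that its MVE need not be a circle. After a rotation through $45^\circ$, its density is proportional to $e^{-a\|x\|^2}\cosh(bx_1x_2)$ with $a>0$, which is $W_2$-invariant and strictly M-concave.

## 5. Some comments on the conditions.

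Neither of our standing assumptions can be removed from the conclusion about biweight S-functionals.

First let $p=1$ and $\varepsilon=1/2$. In the manner of Freedman and Diaconis (1982), take a symmetric density supported close to $\pm1$. If $(0,\sigma^2)$ were a biweight S-functional, then $u=(1-X^2/\sigma^2)_+$ would satisfy $Eu^3=1/2$. Hence $u$ would be close to $2^{-1/3}<4/5$. The second derivative of $L$ in $\mu$, namely $6\sigma^{-2}E[u(5u-4)]$, would then be negative, contrary to (1).

Next let $\varepsilon>1/2$, take any loss, and let $F$ be uniform on two unit balls centered at $\pm Me_1$. The constraint can be met at $\mu=Me_1$ with a matrix $V$ which does not depend on $M$. If $\rho(s)>\varepsilon$ and $L(0,V)\le\varepsilon$, then $\sqrt s\,C_V$ contains at least the fraction $1-\varepsilon/\rho(s)$ of each ball. By convexity its volume tends to infinity with $M$, so no S-functional is centered for large $M$.

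For the MVE, we have not determined the threshold in dimensions $p=2,3,4$. Theorem 3.1(a) holds there, but $\alpha_p>p-2$, so Lemma 3.2 does not give a matching example.

## APPENDIX

We begin with a scalar inequality.

**LEMMA A.1.** *For $\alpha>0$, $y>0$ and $0<\delta<1$,*
$$K_p\,(\cosh\alpha y)^{2p/\alpha}\,\frac{\delta^{p+1}(1-\delta)^{p-1}}{(\delta+\sinh^2y)^p}<\max\{1,c_p2^{-p/\alpha}\}^2.\tag{6}$$

**PROOF.** For $y\ge0$, put $s=\sinh^2y$ and
$$H(y)=\max_{0<\delta<1}\{(p+1)\log\delta+(p-1)\log(1-\delta)-p\log(\delta+s)\}.$$
The expression in braces tends to $-\infty$ at both endpoints. In terms of $d=\delta+s$, its stationarity equation is
$$pd^2-d=ps(1+s).$$
The only positive root is $d=p^{-1}\cosh^2\tau$, where $\tau=\tau(y)\geq0$ is defined by
$$\sinh2\tau=p\sinh2y.$$
The maximizer is therefore unique and smooth in $y$, and
$$H'(y)=-\frac{p\sinh2y}{d}=-2p\tanh\tau.$$

At $y=0$ the maximizer is $\delta=1/p$, so $H(0)=-\log K_p$. As $y\to\infty$, we have $(\delta+s)e^{-2y}\to1/4$ uniformly in $\delta$. Since $\delta^{p+1}(1-\delta)^{p-1}$ is largest at $\delta=(p+1)/(2p)$, it follows that $H(y)+2py\to\log(K_{p+1}/K_p)$.

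The logarithm of the left side of (6) is at most
$$G(y)=\log K_p+H(y)+\frac{2p}\alpha\log\cosh\alpha y,$$
and we have shown that
$$G(0)=0,\qquad G(\infty)=2\log(c_p2^{-p/\alpha}),\qquad G'(y)=2p\{\tanh\alpha y-\tanh\tau(y)\}.$$
Now $\tau'>0$, and
$$\tau'(y)^2=\frac{p^2(1+\sinh^22y)}{1+p^2\sinh^22y}$$
is strictly decreasing because $p\ge2$. So $\tau$ is strictly concave with $\tau(0)=0$, and $\tau(y)/y$ is strictly decreasing. Hence $G'$ has at most one zero in $(0,\infty)$, and any change of sign is from negative to positive. This gives $G(y)<\max\{G(0),G(\infty)\}$. □

**PROOF OF LEMMA 3.1.** After a linear transformation, $D$ is the unit ball centered at $me_1$, with $0<m\le1$. For a unit vector $\theta$ with $\theta_1\ge0$, write $\{t:t\theta\in D\}=[-a,b]$, where $0\le a\le b$. Put
$$r(\pm\theta)=\{(a^\alpha+b^\alpha)/2\}^{1/\alpha}.$$
This is the radial function of the $\alpha$-chordal symmetral of $D$; see Gardner (2006).

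Suppose that $C$ is a centered ellipsoid with radial function $r_C\ge r$. Conditionally on $Z=\pm R\theta$, the concavity of $\min\{\cdot,1\}$ gives
$$P(X\in D)=\tfrac12\min\{(a/R)^\alpha,1\}+\tfrac12\min\{(b/R)^\alpha,1\}\le\min\{(r_C(\theta)/R)^\alpha,1\}=P(X\in C).\tag{7}$$
The inequality is strict if $a=0$ and $r_C(\theta)>r(\theta)$. It remains to construct $C$. We regard $\phi=r^{-2}$ as a function of $\delta=\theta_1^2$.

(a) Let $m<1$ and $k=\sqrt{1-m^2}$. The numbers $b$ and $-a$ are the roots of $t^2-2m\theta_1t-k^2$. Thus $b=ke^y$ and $a=ke^{-y}$, where
$$\sinh^2y=\frac{m^2\delta}{k^2},\qquad\text{and}\qquad\phi(\delta)=k^{-2}(\cosh\alpha y)^{-2/\alpha}.\tag{8}$$
Differentiating,
$$-\phi'(\delta)=\frac{2m^2}{k^2}\cdot\phi(\delta)\cdot\frac{\tanh\alpha y}{y}\cdot\frac y{\sinh2y}.$$
Each of the last three factors is positive, bounded and decreasing in $\delta$. So $\phi$ is convex on $[0,1]$ and has a bounded derivative.

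Let $\ell$ be the tangent to $\phi$ at $\delta_0$. The quantity $\delta_0\ell(1)/\phi(\delta_0)$ is continuous in $\delta_0$, tends to $0$ as $\delta_0\to0$, and equals $1$ at $\delta_0=1$. Choose $\delta_0\in(0,1)$ at which it equals $1/p$. Since $\phi(\delta_0)=\delta_0\ell(1)+(1-\delta_0)\ell(0)$,
$$\ell(1)=\frac{\phi(\delta_0)}{p\delta_0}>0,\qquad\ell(0)=\frac{(p-1)\phi(\delta_0)}{p(1-\delta_0)}>0.$$
Define
$$C=\{x:\ell(1)x_1^2+\ell(0)(x_2^2+\dots+x_p^2)\le1\}.\tag{9}$$
Then $r_C^{-2}=\ell\le\phi$, so (7) applies. Moreover,
$$(\operatorname{vol}C)^2=K_p\,\delta_0(1-\delta_0)^{p-1}\phi(\delta_0)^{-p}.$$
Let $y>0$ correspond to $\delta_0$ in (8). Then $k^2=\delta_0/(\delta_0+\sinh^2y)$, so $(\operatorname{vol}C)^2$ is the left side of (6) at $\delta=\delta_0$. Part (a) follows from Lemma A.1.

(b) If $m=1$, then $a=0$, $b=2\theta_1$ and $\phi(\delta)=2^{2/\alpha}/(4\delta)$. Define $C$ by (9), using the tangent
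$$\ell(\delta)=\frac{2^{2/\alpha}(2\delta_0-\delta)}{4\delta_0^2},\qquad\delta_0=\frac{p+1}{2p}.$$
Then $\ell(1)\ell(0)^{p-1}=2^{2p/\alpha}/K_{p+1}$, which gives the stated volume. Also $r_C>r$ unless $\theta_1^2=\delta_0$. These exceptional directions have probability zero, so (7) gives $F(C)>F(D)$. □

**PROOF OF LEMMA 3.2.** By Jensen's inequality it suffices to take $\alpha=p-2$. Let $J=\operatorname{diag}(1,-1,\dots,-1)$. Give the cone
$$\{x:x'Jx=0\}=\{(\pm\|w\|,w')':w\in\mathbb R^{p-1}\}$$
the measure $dw/\|w\|$ on each half. It is classical that this measure is invariant under every matrix $T$ with $T'JT=J$. Indeed, it is a multiple of the measure obtained by disintegrating Lebesgue measure along the level sets of $x'Jx$, and $T$ preserves both Lebesgue measure and this form.

In polar coordinates, the integral of $e^{-x'Ax}$ over the cone is a constant multiple of
$$E\int_0^\infty e^{-t^2z'Az}\,t^{p-3}\,dt=\tfrac12\Gamma\Big(\frac{p-2}2\Big)E\big[(z'Az)^{-(p-2)/2}\big].$$
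Thus neither side of the desired inequality changes when $A$ is replaced by $T'AT$.

Since $A$ is positive definite, $A$ and $J$ can be diagonalized by one congruence. By the law of inertia, its columns can be reordered and rescaled so that it preserves $J$. We may therefore assume that $A=\operatorname{diag}(a_0,\dots,a_{p-1})$, in which case $z'Az=\sum_{i\geq1}(a_0+a_i)\Omega_i^2$.

The polar formula for the volume of an ellipsoid in $\mathbb R^{p-1}$ gives
$$E\big[(z'Az)^{-(p-1)/2}\big]=\prod_{i=1}^{p-1}(a_0+a_i)^{-1/2}\le(K_p\det A)^{-(p-1)/(2p)}.$$
The inequality holds because $a_0+a_i\ge(K_pa_0a_i^{p-1})^{1/p}$, by the inequality of arithmetic and geometric means. Another application of Jensen's inequality lowers $p-1$ to $p-2$ in the exponents. □

**PROOF OF THEOREMS 3.1 AND 3.2.** Let $F\in\mathscr U_p(\alpha)$. If an ellipsoid $D$ does not contain $0$, then $D$ and $-D$ are disjoint and both miss some neighborhood of $0$. This neighborhood has positive probability, so $F(D)<1/2$. Every ellipsoid with probability at least $1-\varepsilon$ therefore contains $0$.

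Lemma 3.1 now gives (2). For $\alpha\le p-2$, equality follows from Example 3.1 and $v_0\ge v$. This proves Theorem 3.2.

Suppose that $\alpha\le\alpha_p$ and that $D$ is an MVE which is not centered. In case (a) of Lemma 3.1, $C$ has smaller volume and at least the same probability. In case (b), $C$ has no greater volume and strictly greater probability, so it can be shrunk by absolute continuity. Either case is a contradiction, which proves Theorem 3.1(a).

Finally, $c_p^2=(p+1)(1+1/p)^p$ increases with $p$, and $c_5>2^{5/3}$. Hence $\alpha_p<3p/5\le p-2$ for $p\ge5$. If $\alpha>\alpha_p$, use Example 3.1 with $\min\{\alpha,p-2\}$ in place of $\alpha$. For small $\eta$ it gives $v_0(F)>v(F)$, so no MVE is centered. The reflection of an MVE through $0$ is then a second MVE. □

**PROOF OF THEOREM 3.3.** (a) We may take $\alpha=1$. Suppose that $(\mu,V)$ is an S-functional with $\mu\ne0$, and transform so that $V=I$. By absolute continuity, there is a probability measure $\nu$ on $(0,\infty)$ such that
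$$L(\tilde\mu,I)=\int P(\|X-\tilde\mu\|>r)\,d\nu(r)\qquad\text{for all }\tilde\mu.$$

Given $Z$ up to sign, $X$ is uniform on the segment $[-Z,Z]$. Almost surely the line through this segment misses $\mu$, so it meets the ball of radius $r$ about $\mu$ in a set of length less than $2r$. The conditional probability of $\|X-\mu\|>r$ is thus at least that of $\|X\|>r$, and is strictly larger whenever the latter is positive. So either $L(0,I)=0$ or $L(0,I)<L(\mu,I)$. Both contradict (1).

(b) Let $F_0$ be the distribution of a multiple of $U^{1/\alpha}N$, scaled so that $F_0(C_I)=1-\varepsilon$. It is a scale mixture of spherical normals, so its density is a strictly decreasing function of $\|x\|$.

Let $Q$ be the distribution of $\pm U^{1/\alpha}(2e_1+\kappa N)$. As $\kappa\to0$, we have $Q(e_1+C_I)\to1/2$ and $Q(C_I)\to2^{-\alpha}<1/2$. We can therefore fix $\kappa>0$, $g>0$ and a compact neighborhood $\mathscr N$ of $I$, consisting of positive definite matrices, such that
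$$Q(e_1+C_V)-Q(C_V)\ge g\qquad\text{for }V\in\mathscr N.$$

For $\eta,\delta\in(0,1)$, let $Q_\delta$ be the image of $Q$ under $x\mapsto\delta x$, and take
$$\rho(s)=(1-\eta)1\{s>1\}+\eta1\{s>\delta^2\},\qquad F=(1-\eta)F_0+\eta Q_\delta.$$
Then $F\in\mathscr U_p(\alpha)$, and
$$\begin{aligned}1-L(\mu,V)={}&(1-\eta)^2F_0(\mu+C_V)+\eta(1-\eta)\{Q_\delta(\mu+C_V)+F_0(\mu+\delta C_V)\}\\&+\eta^2Q_\delta(\mu+\delta C_V).\end{aligned}\tag{10}$$
For $V\in\mathscr N$, moving $\mu$ from $0$ to $\delta e_1$ increases the last term by at least $\eta^2g$. The changes in the other terms tend to zero with $\delta$, uniformly on $\mathscr N$. Choose $\delta=\delta(\eta)$ so small that $L(\delta e_1,V)<L(0,V)$ on $\mathscr N$. By (1), no centered S-functional has $V\in\mathscr N$.

Suppose that centered S-functionals $(0,V_\eta)$ exist along a sequence $\eta\to0$. By (10),
$$|1-L(0,V)-F_0(C_V)|\le2\eta\qquad\text{for all }V.$$
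For each $t>1$ the pair $(0,tI)$ thus eventually satisfies the constraint, so $\limsup\det V_\eta\le1$. Also $F_0(C_{V_\eta})\ge1-\varepsilon-2\eta$. Thin slabs have uniformly small $F_0$-probability, so the eigenvalues of $V_\eta$ are bounded away from zero, and hence also bounded above.

Any limit point $V$ satisfies $\operatorname{vol}C_V\le1$ and $F_0(C_V)\ge F_0(C_I)$. Since the density of $F_0$ is strictly decreasing in $\|x\|$, this forces $V=I$. Thus $V_\eta\in\mathscr N$ eventually, a contradiction. □

**PROOF OF LEMMA 3.3.** By symmetry assume that $a=x_1\ge0$. Put
$$t=a-m,\qquad t^*=-a-m,\qquad u=1-\|x-\mu\|^2,\qquad v=1-\|x+\mu\|^2=u-4ma,$$
and let $\gamma(m)=\frac1{2m}-2m$. Note that $u=1$ only when $x=\mu$.

*Case 1: $v\ge0$.* Let $\xi=\sqrt{1-u}$ and $\zeta=\sqrt{1-v}$, so that $\xi\le\zeta\le1$, $|t|\le\xi$ and $|t^*|\le\zeta$. If $m\le1/2$, then $\gamma=\gamma(m)$. If $m>1/2$, then both $t^*$ and $t=-2m-t^*$ are negative, so replacing $\gamma=0$ by $\gamma(m)<0$ does not decrease the sum. It therefore suffices to bound
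$$S=u^2\{1+\gamma(m)t-2t^2\}+v^2\{1+\gamma(m)t^*-2t^{*2}\}.$$
The two expressions in braces equal $\frac12-2a^2\pm a(1+4m^2)/(2m)$. Using $u-v=4ma$, we obtain
$$2S=u^2+v^2+(u-v)^2(u+v)+4a^2(u\xi^2+v\zeta^2).$$
Now $2a=t-t^*\le\xi+\zeta$. Inserting this bound and expanding gives
$$\begin{aligned}1-S&\ge\xi^2\zeta^2+u^2\xi^2+v^2\zeta^2-\xi\zeta(u\xi^2+v\zeta^2)\\&=\xi^2\Big(u-\frac{\xi\zeta}2\Big)^2+\zeta^2\Big(v-\frac{\xi\zeta}2\Big)^2+\xi^2\zeta^2\Big(1-\frac{\xi^2+\zeta^2}4\Big).\end{aligned}$$
This is nonnegative, and is positive unless $\xi=0$, that is, unless $u=1$.

*Case 2: $v<0$.* Here $\psi(-x-\mu)=0$, and we may assume that $u>0$. If $t\le0$ or $\gamma=0$, then $\psi(x-\mu)\le u^2$, which suffices. Otherwise $m<1/2$, $t>0$ and $0<u<4m(m+t)$. Choose $\tilde m\in(0,m)$ with $u=4\tilde m(\tilde m+t)$.

Replacing $m$ by $\tilde m$ and $x$ by $x-\mu+\tilde me_1$ leaves $t$ and $u$ unchanged and makes $v=0$. Since $u<1$, Case 1 gives $u^2\{1+\gamma(\tilde m)t-2t^2\}<1$. The result follows because $\gamma(\tilde m)>\gamma$. □

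**PROOF OF THEOREM 3.4.** Suppose that $\mu\ne0$, and transform so that $V=I$ and $\mu=me_1$ with $m>0$. Let $Y=X-\mu$ and $u=(1-\|Y\|^2)_+$.

Since $\rho'$ is continuous with compact support, we may differentiate $L$ under the expectation. Varying $\mu$ along $e_1$, and varying $V^{-1}$ along $\exp\{s(pe_1e_1'-I)\}$, gives
$$E[u^2Y_1]=0,\qquad pE[u^2Y_1^2]=E[u^2\|Y\|^2]=E[u^2-u^3].$$
Since $L(\mu,V)=1-E[u^3]\le1/2$ and $p\ge2$,
$$\tfrac12\le E[u^3]=E[u^2(1-pY_1^2)]\le E[u^2(1-2Y_1^2)]=E[\psi(Y)].$$
By symmetry, $E[\psi(X-\mu)+\psi(-X-\mu)]\ge1$. Lemma 3.3 then forces $X=\pm\mu$ almost surely, which was excluded. □

**PROOF OF THEOREM 4.1.** Let $\Delta(x)=\|x\|^2-p|x_1\cdots x_p|^{2/p}$. This function is nonnegative, and it vanishes exactly on the rays through the points $(\pm1,\dots,\pm1)'$. For $\lambda\ge1$, put
$$n_\lambda(x)=\{\|x\|^2+\lambda\Delta(x)\}^{1/2},$$
and let $Y_\lambda$ have density proportional to $n_\lambda^{\alpha-p}e^{-n_\lambda}$. Let $F_\lambda$ be the mixture of the distributions of $Y_\lambda$ and $Y_\lambda/\lambda$, with weights $3\varepsilon/2$ and $1-3\varepsilon/2$.

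The function $n_\lambda$ is $W_p$-invariant and homogeneous of degree one. So $F_\lambda\in\mathscr U_p(\alpha)$, and its density is a strictly decreasing function of $n_\lambda$. The density is bounded and continuous if $\alpha=p$. Majorization fixes $\sum t_i$, and $\sum e^{2t_i}$ is strictly Schur-convex. Hence $n_\lambda(e^{t_1},\dots,e^{t_p})$ is strictly Schur-convex, and the density is strictly M-concave.

We next find the limiting form of $F_\lambda$. In polar coordinates, $R=n_\lambda(Y_\lambda)$ has a gamma distribution with shape $\alpha$. The direction $\Theta$ of $Y_\lambda$ has density proportional to $(1+\lambda\Delta)^{-p/2}$ on the sphere. Writing $\theta_i^2=(1+w_i)/p$, with $\sum w_i=0$, we have
$$\Delta(\theta)=\frac{\|w\|^2}{2p}+O(\|w\|^3).$$
So on the sphere $\Delta$ is comparable to the squared distance from its finite zero set. The integral of $(1+\lambda\Delta)^{-p/2}$ over the sphere is therefore at least a constant times $\lambda^{-(p-1)/2}$. Its integral over $\{\lambda\Delta>M\}$ is at most a constant times $\lambda^{-(p-1)/2}M^{-1/2}$. Thus $\lambda\Delta(\Theta)$ is tight, and $\|Y_\lambda\|=R\{1+\lambda\Delta(\Theta)\}^{-1/2}$ is tight in $(0,\infty)$.

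Along some sequence $\lambda\to\infty$, then, $F_\lambda$ converges weakly to a $W_p$-invariant $F_\infty$. This limit has mass exactly $1-3\varepsilon/2$ at the origin, and the rest lies on the rays where $\Delta=0$. It gives the hyperplane $x_1=x_2$ probability $1-3\varepsilon/4$. On the other hand, by symmetry each hyperplane $x_i=c$ has probability at most
$$\max\{1-3\varepsilon/2,\;3\varepsilon/4\}<1-10\varepsilon/9.\tag{11}$$

Let $(\mu_\lambda,V_\lambda)$ be any S-functionals along this sequence. Choose $s_0>0$ with $\rho(s_0)<\varepsilon/8$. Because of the mass on $x_1=x_2$, there are open ellipsoids $O=\{x:x'V^{-1}x<s_0\}$ with $\det V$ arbitrarily small and $F_\infty(O)>1-7\varepsilon/8$. For each of them, $F_\lambda(O)>1-7\varepsilon/8$ eventually, and then $(0,V)$ satisfies the constraint. It follows that $\det V_\lambda\to0$.

Suppose that $V_\lambda$ is diagonal infinitely often. Along a subsequence, one diagonal entry $V_{\lambda,ii}$ tends to zero. Choose $s_1$ with $\rho(s_1)>9/10$. The constraint gives
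$$F_\lambda\{x:(x_i-\mu_{\lambda,i})^2\le s_1V_{\lambda,ii}\}\ge1-10\varepsilon/9.$$
By tightness the $\mu_{\lambda,i}$ are bounded. If $c$ is one of their limit points, weak convergence gives $F_\infty\{x:x_i=c\}\ge1-10\varepsilon/9$, contradicting (11). Hence, for all sufficiently large $\lambda$ in the sequence, no S-functional at $F_\lambda$ has a diagonal scatter matrix. □

## REFERENCES

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

CORDERO-ERAUSQUIN, D. and ROTEM, L. (2023). Improved log-concavity for rotationally invariant measures of symmetric convex sets. *Ann. Probab.* **51** 987–1003.

DAVIES, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.* **15** 1269–1292.

DHARMADHIKARI, S. and JOAG-DEV, K. (1988). *Unimodality, Convexity, and Applications.* Academic Press, Boston.

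FREEDMAN, D. A. and DIACONIS, P. (1982). On inconsistent M-estimators. *Ann. Statist.* **10** 454–461.

GARDNER, R. J. (2006). *Geometric Tomography*, 2nd ed. Cambridge Univ. Press.

KENT, J. T. and TYLER, D. E. (1996). Constrained M-estimation for multivariate location and scatter. *Ann. Statist.* **24** 1346–1370.

MIZERA, I. (1994). On consistent M-estimators: Tuning constants, unimodality and breakdown. *Kybernetika* **30** 289–300.

OLSHEN, R. A. and SAVAGE, L. J. (1970). A generalized unimodality. *J. Appl. Probab.* **7** 21–34.

PAOURIS, G. and PATHAK, R. (2026). Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.

TATSUOKA, K. S. and TYLER, D. E. (2000). On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. *Ann. Statist.* **28** 1219–1243.
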